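# From Chaotic to Disordered Systems: The Diffusion Limit of the Dynamical Zeta Function on Negatively Curved Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the identification of the Perron–Frobenius operator with the diffusion operator for geodesic motion on large negatively curved surfaces with frozen, stationary ergodic disorder and periodic boundary conditions. For almost every sample the dynamical determinant, rescaled to the Thouless scale and normalized, converges in the whole complex plane to the determinant of a diffusion operator. The proof rests on two results for individual negatively curved surfaces. In a strip whose width depends only on bounds for the curvature and two of its derivatives, all Ruelle resonances are real and are comparable, one by one, to Laplace eigenvalues. Under bounded geometry they give the periodic orbit sum rule, with an error linear in the area and exponentially small in time. For samples with simple length spectrum we deduce the Altshuler–Shklovskii structure factor without ensemble averaging, the high-energy limit being taken first.

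---

Non-universal spectral correlations are described by two different classical operators. For a metallic grain one averages over impurities, and the answer is expressed through the determinant of the diffusion operator [1,2]. For a single chaotic system one sums over periodic orbits and arrives at the determinant of the Perron–Frobenius (PF) operator. Agam, Altshuler and Andreev [3] proposed that these are the same object. The proposal has a sharp test. A large grain with frozen disorder can itself be a chaotic system, and then both descriptions apply to it. The periodic orbits of that one grain must reproduce the diffusion determinant, with no noise and no ensemble average. In this letter we prove that they do, for free motion on surfaces of negative curvature.

The expected connection goes back to Argaman, Imry and Smilansky [4], who extended the sum rule of Hannay and Ozorio de Almeida [5] heuristically to diffusive motion. Symmetry gives access to it in two cases. In periodic media, Bloch decomposition reduces the problem to the perturbation of one eigenvalue [6,7]. In constant curvature the resonances are explicit functions of the Laplace eigenvalues [8]. Disorder in the curvature removes both tools. For a fixed surface of variable curvature, exponential mixing [9] and a local trace formula [10] are known, but their constants depend on the surface. Moy [11] has studied the resonance gap on random covers of a fixed surface. Here we need all the slow resonances, and the determinant itself, uniformly over surfaces of unbounded size with no symmetry.

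Let $M$ be a smooth, closed, connected, oriented surface of area $|M|$ whose curvature satisfies
$$-b^2\le K\le -a^2<0,\qquad |\nabla K|+|\nabla^2K|\le b. \tag{1}$$
Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of its Laplacian $\Delta$. Let $\varphi_t$ be the geodesic flow on the unit tangent bundle $SM$, and $X$ its generator. Velocity reversal $\iota$ conjugates $e^{tX}$ to the PF operator $e^{-tX}$, so we may work with $R(z)=(z-X)^{-1}$. A primitive oriented periodic orbit $p$ has a period $T_p$ and an expanding multiplier $\Lambda_p$. For large $\Re z$ put
$$F_M(z)=\exp\Big(-\sum_p\sum_{m\ge1}\frac{W_{p,m}}{m}e^{-zmT_p}\Big),\qquad W_{p,m}=\frac{\Lambda_p^{-m}}{(1-\Lambda_p^{-m})^2}.$$
This is $1/Z(-z)$ in the notation of Ref. [3]. Its logarithmic derivative is the Laplace transform of the measure
$$\mathcal N=\sum_{p,m}T_pW_{p,m}\,\delta_{mT_p}.$$
We use the following theorem [12]. The function $F_M$ extends to an entire function, and $R(z):C^\infty\to\mathcal D'$ extends meromorphically to $\mathbb C$. The zeros of $F_M$ are the poles of $R$, called resonances, and the order of a zero is the rank of the residue.

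Grains are built as follows. Let $\widetilde M$ be a connected $\mathbb Z^d$-cover of a closed oriented surface, with deck transformations $\tau_n$ and a periodic metric $g_0$. Fix a smooth position map $x:\widetilde M\to\mathbb R^d$ with $x\circ\tau_n=x+n$. The motion is two dimensional locally and $d$ dimensional on large scales. Let $\mathcal C$ be a $C^\infty$-compact set of symmetric 2-tensors supported in a fixed compact set. Assume that
$$g_\omega=g_0+\sum_n(\tau_n)_*\omega_n$$
is a metric of negative curvature for every $\omega\in\mathcal C^{\mathbb Z^d}$. The law of $\omega$ may be any stationary ergodic one. Repeat the configuration in the box $[0,L)^d$ periodically and divide by $L\mathbb Z^d$. The resulting closed surface is the grain $M_L$, and we write $F_L$ for its determinant.

**Theorem 1.** *There is a nonrandom positive definite matrix $D$ for which the following holds almost surely as $L\to\infty$. Let $0=\epsilon_0<\epsilon_1\le\cdots$ be the eigenvalues of $-\nabla\cdot D\nabla$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. There are real polynomials $P_L$ of degree at most $d/2$, depending on the sample, such that*
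$$e^{-P_L(\zeta)}F_L(\zeta/L^2)\longrightarrow \zeta\prod_{j\ge1}\Big[\Big(1+\frac{\zeta}{\epsilon_j}\Big)\exp\sum_{1\le n\le d/2}\frac{(-\zeta/\epsilon_j)^n}{n}\Big] \tag{2}$$
*locally uniformly in $\mathbb C$. In particular, the resonances multiplied by $L^2$ converge locally, with multiplicities, to the numbers $-\epsilon_j$. For $d\le3$ and real $s\ne0$,*
$$\left|\frac{F_L'(0)}{L^2F_L(is/L^2)}\right|^2\longrightarrow \mathcal D(s)=\frac1{s^2}\prod_{j\ge1}\frac{\epsilon_j^2}{s^2+\epsilon_j^2}. \tag{3}$$

With time measured in units of $L^2$, the two sides of (3) are the determinants identified in Ref. [3], including the normalization proposed there. Equation (26) below shows that $D$ is the diffusion tensor of the classical motion. Theorem 1 rests on two statements that involve no randomness.

**Theorem 2.** *There are $c_0,C>0$, depending only on $a$ and $b$, such that for every surface satisfying (1) all poles of $R$ in $\Re z>-c_0$ are real and of first order. List these resonances with multiplicity as $-\gamma_j$, where $0=\gamma_0<\gamma_1\le\dots\le\gamma_N$. Then*
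$$C^{-1}\lambda_j\le\gamma_j\le C\lambda_j\quad(0\le j\le N),\qquad \lambda_{N+1}\ge C^{-1}.$$

**Theorem 3.** *Fix in addition a positive lower bound for the injectivity radius and a bound for each derivative of $K$. There are $c,C>0$, depending only on these data, such that for $t\ge0$ and every $h\in C^2(\mathbb R)$ supported in $[t-1,t+1]$,*
$$\Big|\int h\,d\mathcal N-\sum_{j=0}^N\int_0^\infty h(u)e^{-\gamma_ju}du\Big|\le C|M|e^{-ct}\|h\|_{C^2}. \tag{4}$$
*Moreover, for $|z|\le c$,*
$$F_M(z)=e^{\Gamma(z)}\prod_{j=0}^N(z+\gamma_j),\qquad \Gamma\ \text{holomorphic},\quad|\Gamma'(z)|\le C|M|. \tag{5}$$

We prove Theorems 2, 3 and 1 in this order, and then turn to the quantum spectrum. The norm used below is positive in order along one invariant foliation and negative along the other, an idea taken from Refs. [13]. It is chosen here so that it decreases monotonically, at a rate that does not involve the size of $M$. The elimination of fast modes is the projection method of Zwanzig and Mori [14].

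**Proof of Theorem 2.** Constants depend only on $a$ and $b$. Unlabelled norms and inner products are those of $L^2(SM)$.

The standard frame $X,H,V$ of $SM$ is divergence free and orthonormal for the Sasaki metric, and
$$[V,X]=H,\qquad [H,V]=X,\qquad [X,H]=KV.$$
The Riccati equation $Xr+r^2+K=0$ has solutions $r_\pm$ with $a\le\pm r_\pm\le b$ and $r_-=-r_+\circ\iota$. They are of class $C^1$ [15]. Define the unstable and stable fields $U=H+r_+V$ and $S=H+r_-V$. With $\rho=r_+-r_-$ and $\beta=(Ur_--Sr_+)/\rho$ one finds
$$[X,U]=-r_+U,\qquad [X,S]=-r_-S,\qquad [U,S]=-\rho X+\beta(U-S). \tag{6}$$

The flow of $U$ defines a strongly continuous group on $L^2$. Smooth functions are a core for its generator, and $U^*=-U-Vr_+$. For $|\sigma|\le1$ let $\mathcal W^\sigma$ be the interpolation scale with norms $\|f\|_\sigma=\|(1+U^*U)^{\sigma/2}f\|$. Fix
$$\nu=a/(12b)\le1/12.$$

**Lemma 1.** *The first derivatives of $r_\pm$ are bounded by $C$. Multiplication by $r_\pm$, $Vr_\pm$ or $\beta$ has norm at most $C$ on $\mathcal W^{\pm\nu}$.*

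*Proof.* Let $Y$ be $U$ or $S$, and let $r_Y$ be $r_+$ or $r_-$ accordingly. Differentiating the Riccati equation gives $(X+2r_++r_Y)Yr_+=-YK$. Since $r_++r_-=-X\log\rho$ and $Yr_+$ is bounded,
$$Yr_+=-\int_0^\infty m_t\,dt,\qquad m_t=e^{-\int_{-t}^0(2r_++r_Y)\circ\varphi_u\,du}\,(YK)\circ\varphi_{-t},$$
with $|m_t|\le Ce^{-at}$. Time reversal gives the same representation for $Yr_-$. This proves the first claim, which in turn gives $|Um_t|\le Ce^{bt}$. By interpolation, multiplication by $m_t$ on $\mathcal W^\nu$ has norm at most $Ce^{-(1-\nu)at+\nu bt}$, and this is integrable. Functions bounded in $C^1$ are also multipliers. Products and duality finish the proof. ∎

Put $B=(U^*U)^\nu$ and $A=(1+B)^{-1}$, and define
$$\|\phi\|_{\mathcal H}^2=\langle A\phi,\phi\rangle+\|S\phi\|^2,\qquad [\phi]^2=\|B^{1/2}A\phi\|^2+\|S\phi\|^2\le\|\phi\|_{\mathcal H}^2.$$
Let $\mathcal H$ be the completion of $C^\infty$ in the first norm. It embeds in $\mathcal W^{-\nu}\subset\mathcal D'$, because Lemma 1 gives $S^*C^\infty\subset\mathcal W^\nu$. Also $\|f\|_{\mathcal H}\le C\|f\|_{H^1}$ and $|\langle\phi,f\rangle|\le C\|\phi\|_{\mathcal H}\|f\|_{H^1}$.

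For $t\ge0$, (6) gives $\|Se^{tX}\phi\|\le e^{-at}\|S\phi\|$ and $\|Ue^{tX}\phi\|\ge e^{at}\|U\phi\|$. The function $-(1+y^\nu)^{-1}$ is operator monotone, so the second inequality implies
$$e^{-tX}Ae^{tX}\le(1+e^{2a\nu t}B)^{-1}.$$
Thus $e^{tX}$ is a strongly continuous contraction semigroup on $\mathcal H$, with core $C^\infty$. Differentiating at $t=0$ gives
$$-\Re\langle X\phi,\phi\rangle_{\mathcal H}\ge a\nu[\phi]^2. \tag{7}$$
The next lemma shows that this dissipation controls everything except slow spatial variation.

**Lemma 2.** *Let $\phi$ be smooth, $z\in\mathbb C$, and $\mathcal E=[\phi]+\|(z-X)\phi\|_{\mathcal H}$. There is $\psi\in C^1$ with*
$$\|\phi-\psi\|_{-\nu}\le C\mathcal E,\qquad \min(1,|z|)\|\psi\|\le C\mathcal E.$$
*If $|z|\le1$, then also $\|\nabla\psi\|\le C\mathcal E$.*

*Proof.* Let $\kappa\ge\kappa_0$, where $\kappa_0$ is a large constant. The operators $J=\kappa(\kappa+U)^{-1}$ and $J'=\kappa(\kappa+U+\beta)^{-1}$ have norm at most 2 on $L^2$. Their adjoints map $L^2$ to $\mathcal W^1$ with norm at most $C\kappa$. Hence
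$$\|Jf\|+\|J'f\|\le C\kappa^\nu\|f\|_{-\nu}. \tag{8}$$
The operator $J$ is an exponentially weighted average along the flow of $U$, so it preserves $C^1$. For $\phi\in C^1$ and $w=J\phi$, the relations (6), read in distributions, give
$$\begin{aligned}Uw&=\kappa(\phi-w),\\ Xw&=J\big(X\phi+r_+(\phi-w)\big),\\ Sw&=J'\big(S\phi+\beta(\phi-w)-\kappa^{-1}\rho Xw\big).\end{aligned} \tag{9}$$

Take $\kappa=\kappa_0$. Split $\phi=\phi'+\phi''$ according to the spectral intervals $[0,1]$ and $(1,\infty)$ of $U^*U$. Then $\|U\phi'\|+\|\phi''\|_{-\nu}\le C[\phi]$. Since $(1-J)\phi'=\kappa^{-1}JU\phi'$, we get $\|\phi-w\|_{-\nu}\le C[\phi]$.

Put $\psi=Jw$. Then $w-\psi=J(\phi-w)$, so $\|w-\psi\|\le C[\phi]$. Apply (8), (9) and Lemma 1 first to the pair $\phi,w$ and then to the pair $w,\psi$. This gives
$$\|U\psi\|+\|(z-X)\psi\|\le C\mathcal E,\qquad \|S\psi\|\le C(\mathcal E+|z|\|\psi\|).$$
The last bound therefore holds for $\|\nabla\psi\|$ as well. From $X=[H,V]$ we have
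$$\langle X\psi,\psi\rangle=2i\,\Im\langle H\psi,V\psi\rangle=2i\,\Im\langle U\psi,V\psi\rangle.$$
Consequently
$$|z|\|\psi\|^2\le C\mathcal E\big(\|\psi\|+\mathcal E+|z|\|\psi\|\big).$$
This implies $\min(1,|z|)\|\psi\|\le C\mathcal E$, and the gradient bound follows. ∎

In particular $\min(1,|z|)\|\phi\|_{\mathcal H}\le C\mathcal E$. Combining this with (7), for $0<\eta\le1$ we obtain
$$\|R(z)\|_{\mathcal H\to\mathcal H}\le C\eta^{-2}\qquad\text{if }|z|\ge\eta,\ \Re z\ge-c\eta^2. \tag{10}$$
Indeed, the a priori estimate holds throughout this connected region, and invertibility propagates from $\Re z>0$.

It remains to study a fixed disc about zero. Let $\Pi$ be the orthogonal projection onto the Laplace eigenfunctions with $\lambda_j\le\delta$, regarded as functions on $SM$. The number $\delta\le1$ will be chosen below. For a function $q$ on $M$ write $|q|_1=\|\nabla q\|$. For $q\in\operatorname{Ran}\Pi$, Bochner's formula gives $\|Xq\|_{H^1}\le C|q|_1$. Thus $\Pi$, $X\Pi$ and $\Pi X$ are uniformly bounded on $\mathcal H$. Since $Xq$ has zero mean on each fibre, $\Pi X\Pi=0$.

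For $|z|\le1$, Lemma 2 gives, with constants independent of $\delta$,
$$|\Pi\phi|_1\le C\mathcal E,\qquad \|\Pi X\phi\|\le C\sqrt\delta\,\mathcal E,\qquad \|\phi\|_{\mathcal H}\le C\delta^{-1/2}\mathcal E\ \text{ if }\Pi\phi=0. \tag{11}$$
To see this, let $\psi_0$ be the fibre mean of $\psi$. Then $\|\psi-\psi_0\|\le\|V\psi\|$ and $|\psi_0|_1\le\|\nabla\psi\|$. The first and third bounds follow from these inequalities and $\|\Pi(\phi-\psi)\|\le C\mathcal E$. For the second, use
$$|\langle X\phi,q\rangle|=|\langle\phi-\psi_0,Xq\rangle|\le C\mathcal E|q|_1.$$
By density, (7) and (11) hold on the whole domain of $X$.

Suppose now that $(z-X)\phi=f+q$ with $q=-\Pi X\phi$. For small $\delta$, (11) gives $\|q\|\le C\sqrt\delta([\phi]+\|f\|_{\mathcal H})$. Since $A-1=-BA$, we also have $|\langle q,\phi\rangle_{\mathcal H}-\langle q,\phi\rangle|\le C\|q\|[\phi]$. Fix $\delta$ so small that the resulting term $C\sqrt\delta[\phi]^2$ can be absorbed in (7). We obtain
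$$c[\phi]^2+\Re z\,\|\phi\|_{\mathcal H}^2\le C\|f\|_{\mathcal H}\|\phi\|_{\mathcal H}+\Re\langle q,\phi\rangle,\qquad \mathcal E\le C([\phi]+\|f\|_{\mathcal H}). \tag{12}$$

We use (12) twice. First let $X^\perp=(1-\Pi)X$, acting on $\ker\Pi$. If $\Pi\phi=0$ and $(z-X^\perp)\phi=f$, then $\langle q,\phi\rangle=0$. So (11) and (12) give $\|\phi\|_{\mathcal H}\le C\|f\|_{\mathcal H}$ for $|z|\le c$. For $\Re z>0$ the operator $z\oplus(z-X^\perp)$ differs from $z-X$ by finite rank, and so has index zero. It follows that
$$G(z)=(z-X^\perp)^{-1}(1-\Pi)$$
exists and is holomorphic and uniformly bounded in this disc. The Schur complement formula reads
$$R=G+(1+GX)\Pi\,E^{-1}\,\Pi(1+XG),\qquad E(z)=z+\Sigma(z), \tag{13}$$
where $\Sigma=-\Pi XGX\Pi$ acts on $\operatorname{Ran}\Pi$ and
$$|\langle\Sigma(z)q,q'\rangle|=|\langle GXq,Xq'\rangle|\le C|q|_1|q'|_1. \tag{14}$$
Velocity reversal shows that $\Pi e^{tX}\Pi$ is self-adjoint. Since $\Pi R\Pi=E^{-1}$, it follows that $\Sigma(z)^*=\Sigma(\bar z)$.

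Second, for $q'\in\operatorname{Ran}\Pi$ take $z=0$, $f=0$ and $\phi=q'+G(0)Xq'$. Then $-X\phi=\Sigma(0)q'$ and $\Pi\phi=q'$. By (12) and (11),
$$\langle\Sigma(0)q',q'\rangle\ge c[\phi]^2\ge c|q'|_1^2.$$
The self-adjoint operator $\mathcal Q=\Sigma(0)$ plays the role of a diffusion operator for the individual surface. With (14) and Cauchy's estimate we have, in a smaller disc,
$$c\Delta\le\mathcal Q\le C\Delta\ \text{ on }\operatorname{Ran}\Pi,\qquad |\langle\Sigma'(z)q,q\rangle|\le C\langle\mathcal Qq,q\rangle. \tag{15}$$

Let $|z|\le\eta$, where $\eta$ is a small constant. Let $\|q\|=1$ and $e=\langle\mathcal Qq,q\rangle$. If $e>4|z|$, then $\Re\langle Eq,q\rangle\ge e/2-|z|>|z|$. Otherwise $|\Im\langle Eq,q\rangle|\ge(1-Ce)|\Im z|$. In both cases $|\langle Eq,q\rangle|\ge|\Im z|/2$. Together with (10) and (13), and with $c_0=c\eta^2$, this proves
$$\|R(z)\|_{\mathcal H\to\mathcal H}\le C(1+|\Im z|^{-1}),\qquad \Re z>-c_0. \tag{16}$$
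So the poles are real.

For real $z$, a unit vector $q\in\ker E(z)$ has $e\le4|z|$, and therefore $\langle E'(z)q,q\rangle\ge1/2$. Hence $E^{-1}$ has a first order pole there, whose residue has rank $\dim\ker E(z)$. Moreover, each ordered eigenvalue of $E(z)$ can only cross zero upwards, so it vanishes at most once. If $\sigma_j$ are the eigenvalues of $\mathcal Q$, then by (15) those of $E(z)$ are $z+(1+O(z))\sigma_j$. Thus
$$\gamma_j=(1+O(\gamma_j))\,\sigma_j, \tag{17}$$
and the $j$-th crossing occurs in $(-c_0,0]$ whenever $\sigma_j<c_0/2$. Theorem 2 follows from (13), (15) and min–max. ∎

We shall also need the residues. Choose a basis $q_j$ of $\ker E(-\gamma)$ that is orthonormal for the form $E'(-\gamma)$, and put $\phi_j=(1+G(-\gamma)X)q_j$. Then
$$\operatorname*{Res}_{z=-\gamma}R(z)f=\sum_{j:\gamma_j=\gamma}\langle f,\phi_j\circ\iota\rangle\,\phi_j,\qquad X\phi_j=-\gamma_j\phi_j,\qquad\|\phi_j\|_{\mathcal H}\le C. \tag{18}$$
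This follows from (13) and the identity $\langle(1+XG)f,q\rangle=\langle f,((1+GX)q)\circ\iota\rangle$. For small $z>0$ the identity is time reversal applied to $\langle Rf,Eq\rangle$, and it extends along the real axis by analyticity.

**Proof of Theorem 3.** Constants may now depend on the bounded geometry. Standard volume comparison gives $N+1\le C|M|$. It also gives $\mathcal N([0,t])\le C_t|M|$ for fixed $t$, since each closed geodesic of length at most $t$ is freely homotopic to a loop of bounded length based at a point of a net of $C|M|$ points.

For $y\in\mathbb R^3$ let $\Xi_y$ be the time-one flow of $y_1X+y_2H+y_3V$. Let $\chi$ be a smooth even probability density compactly supported in the open unit ball. For $\ell$ at most a small constant $\ell_0$, put
$$\mathcal K_\ell f=\int\chi(y)\,f\circ\Xi_{\ell y}\,dy,\qquad \Theta_\ell(t)=\int_{SM}k_\ell(\varphi_tv,v)\,dv,$$
where $k_\ell$ is the kernel of $\mathcal K_\ell$. This kernel is symmetric, and $k_\ell(\Xi_yv,v)=(1+O(\ell))\ell^{-3}\chi(y/\ell)$. We evaluate $\Theta_\ell$ in two ways. The first is a quantitative form of Margulis' closing argument [16].

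**Lemma 3.** *If $t\ge5+a^{-1}\log(1/\ell)$, then $\mathcal N([t-2,t+2])\le2\int_{t-3}^{t+3}\Theta_\ell$. For $h$ as in Theorem 3,*
$$\Big|\int h\,\Theta_\ell\,du-\int h\,d\mathcal N\Big|\le C\ell\,\|h\|_{C^1}\,\mathcal N([t-2,t+2]).$$

*Proof.* Let $\Omega$ be the open set of pairs $(v,u)$ with $|u-t|<4$ and $\varphi_uv=\Xi_yv$ for some $|y|<\ell$. Then $y$ is a smooth function on $\Omega$. Put $\Lambda_\pm=\exp\int_0^ur_\pm(\varphi_{u'}v)\,du'$, so that $\Lambda_+^{-1},\Lambda_-\le\ell$.

Write a tangent vector to $\Omega$ as $(\dot v_0X+\dot v_+U+\dot v_-S,\ \dot u)$. Let $P$ be the matrix converting coordinates in the frame $X,H,V$ to coordinates in $X,U,S$. Differentiating $\varphi_uv=\Xi_yv$ shows that
$$(\dot v_0,\ \dot u,\ \Lambda_+\dot v_+,\ -\dot v_-)\longmapsto(\dot v_0,\ P\dot y) \tag{19}$$
is the identity up to $O(\ell)$. Let $\alpha$ be the contact form, whose value on this vector is $\dot v_0$. By (19), $y$ is a submersion and
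$$dv\,du=(1+O(\ell))\,\Lambda_+^{-1}\,|\alpha\wedge dy_1\wedge dy_2\wedge dy_3|.$$

Given $|y^0|<\ell$, let $Y$ be the vector field on $\Omega$ with $\alpha(Y)=0$ and $dy(Y)=y^0$. By (19) its components satisfy $|\dot u|+\Lambda_+|\dot v_+|+|\dot v_-|\le C\ell$. By compactness, its time-one flow identifies the fibres $\{y=0\}$ and $\{y=y^0\}$, apart from points within $O(\ell)$ of the ends $u=t\pm4$. This identification changes $u$ by $O(\ell)$. By Lemma 1 and hyperbolicity it changes $\log\Lambda_+$ by $O(\ell)$.

It also changes $|\alpha|$ along the fibres by a factor $1+O(\ell)$. Indeed, the Lie derivative of $\alpha$ is $d\alpha(Y,\cdot)$, and by (19) a vector tangent to a fibre has length at most $C|\dot v_0|$.

The fibre $\{y=0\}$ consists of the circles $p\times\{mT_p\}$. On each of them $\int|\alpha|=T_p$ and $\Lambda_+^{-1}=(1+O(\ell))W_{p,m}$. Integrate first over the fibres and then over $y$. This shows that $\Theta_\ell\,du$ is obtained from $\mathcal N$ by moving mass through distances $O(\ell)$ and multiplying it by $1+O(\ell)$. Both claims follow. ∎

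Taking $\ell=\ell_0$ and using $\Theta_{\ell_0}\le C|M|$, we get
$$\mathcal N([t,t+1])\le C|M|\qquad\text{for all }t\ge0. \tag{20}$$

For the second evaluation put $\theta_j(\ell)=\langle\mathcal K_\ell\phi_j,\phi_j\circ\iota\rangle$.

**Lemma 4.** *There are numbers $\theta_j$ with $|\theta_j|\le C$ and $|\theta_j(\ell)-\theta_j|\le C\sqrt\ell$.*

*Proof.* We have $|\theta_j(\ell_0)|\le C$. By (18) and density, it therefore suffices to prove
$$|\langle\partial_\ell\mathcal K_\ell\phi,\phi\circ\iota\rangle|\le C\ell^{-1/2}$$
for smooth $\phi$ with $\|\phi\|_{\mathcal H}+\|X\phi\|_{\mathcal H}\le1$.

Take $w=J\phi$, now with $\kappa=\ell^{-3}$. In (9), use (8) for the terms containing $\phi$ and the $L^2$ bounds for the terms containing $w$. This gives
$$\|w\|+\|Xw\|+\|Sw\|\le C\kappa^\nu,\qquad \|\phi-w\|_{H^{-1}}\le C\kappa^{\nu-1}.$$
The norm of $\partial_\ell\mathcal K_\ell:H^{-1}\to H^1$ is $O(\ell^{-3})$, so replacing $\phi$ by $w$ costs $O(\kappa^\nu)$.

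Next, $\partial_\ell\mathcal K_\ell=\mathcal K^1X+\mathcal K^2H+\mathcal K^3V$, where $\mathcal K^i$ is defined with the weight $y_i\chi(y)$. Express $H$ and $V$ through $U$ and $S$. The terms containing $Xw$ or $Sw$ are $O(\kappa^{2\nu})$. The others have the form $\langle\mathcal K^ifUw,w\circ\iota\rangle$ with $f$ bounded in $C^1$.

Since $fU$ is Lipschitz, the kernel of $[\mathcal K^i,fU]$ is $O(\ell^{-3})$ and is supported within $C\ell$ of the diagonal. This commutator is therefore uniformly bounded on $L^2$, as in Friedrichs' lemma. We may thus move $fU$ to the second factor, where $\|U(w\circ\iota)\|=\|Sw\|$. The total is $O(\kappa^{2\nu})=O(\ell^{-1/2})$. ∎

A partition of unity and local Fourier series give
$$\mathcal K_\ell=\sum_n\langle\,\cdot\,,f_n'\rangle f_n,\qquad\sum_n\|f_n\|_{H^1}\|f_n'\|_{H^1}\le C\ell^{-C}|M|.$$
The Laplace transform of $\Theta_\ell$ is then $\sum_n\langle R(z)f_n,f_n'\rangle$. By (16) and (18), the transform of $\Theta_\ell(u)-\sum_j\theta_j(\ell)e^{-\gamma_ju}$ is holomorphic in $\Re z>-c_0$ and is bounded by $C\ell^{-C}|M|(1+|\Im z|^{-1})$. The logarithm of its modulus is subharmonic, and $\log|\Im z|$ is locally integrable. So the factor $1+|\Im z|^{-1}$ can be dropped in $\Re z\ge-c_0/2$. Laplace inversion against $h$ along $\Re z=-c_0/2$ gives
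$$\Big|\int h(u)\Big(\Theta_\ell(u)-\sum_j\theta_j(\ell)e^{-\gamma_ju}\Big)du\Big|\le C\ell^{-C}|M|e^{-c_0t/2}\|h\|_{C^2}\qquad(t>1).$$

Choose $\ell=\ell_0e^{-c't}$ with $c'$ small. Lemmas 3 and 4 and (20) now prove (4) with a weight $\theta_j$ attached to the $j$-th term. For bounded $t$ this weighted estimate is immediate from (20) and $N+1\le C|M|$.

Sum the weighted estimate over a partition of unity in time. It follows that
$$\frac{F_M'(z)}{F_M(z)}-\sum_j\frac{\theta_j}{z+\gamma_j}$$
is holomorphic in $\Re z>-c$ and is $O(|M|)$ for $|z|\le c/2$. Comparing residues, the weights belonging to each $\gamma<c$ add up to its multiplicity. The terms with $\gamma_j\ge c$ can be absorbed in the error. So every $\theta_j$ may be replaced by 1, which proves (4) and (5). ∎

**Proof of Theorem 1.** By compactness of $\mathcal C$, the grains satisfy the hypotheses of Theorems 2 and 3 uniformly, and $|M_L|\le CL^d$. Normalize Liouville measure to have mass one. We first find the limit of $L^2\mathcal Q$. All forms involved are real, so we may use real functions.

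Call a sequence of functions $w_L$ on $M_L$ *bounded* if $\|w_L\|+L|w_L|_1\le C$. The means of $w_L$ over the cells define a step function on $\mathbb T^d$. For a bounded sequence write $w_L\to\Phi$ if these step functions converge to $\Phi$ in $L^2$.

By the Poincaré inequality on neighbouring cells, $w_L$ differs from its cell means by $O(1/L)$ in $L^2$, and the discrete Dirichlet energy of the means is at most $C|w_L|_1^2$. So every bounded sequence has a convergent subsequence, whose limit satisfies $\|\nabla\Phi\|\le C\liminf L|w_L|_1$. The ergodic theorem gives $\|w_L\|\to\|\Phi\|$. The same comparison with the discrete torus, together with Theorem 2 and $N\le CL^d$, gives
$$L^2\gamma_j\ge c\,j^{2/d}\qquad(0\le j\le N). \tag{21}$$

The operator $\mathcal Q$ involves arbitrarily long trajectories, so we approximate it by a form of finite range. Fix a small $z>0$, independent of $L$. For functions $w$ of position put
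$$\mathsf A=\frac12\int_{|t|\le z^{-2}}e^{-z|t|}e^{tX}dt+2\sqrt z,\qquad \mathbf a(w)=\langle\mathsf AXw,Xw\rangle,$$
$$\mathbf b(w)=\Re\langle R(z)Xw,Xw\rangle=z\|w\|^2-z^2\Re\langle R(z)w,w\rangle.$$
The omitted tail of the time integral has norm at most $\sqrt z$. Hence $\mathsf A\ge\sqrt z$, and
$$\sqrt z\,\|Xw\|^2\le\mathbf a(w)-\mathbf b(w)\le3\sqrt z\,\|Xw\|^2,\qquad 0\le\mathbf b(w)\le z\|w\|^2. \tag{22}$$

The form $\mathbf a$ can be homogenized by the classical corrector method [17]. For stationary functions of $\omega$ and $v\in S\widetilde M$, let $\mathbb E$ denote the normalized mean over the disorder and over one cell. The flow preserves $\mathbb E$. Let $\mathcal P$ be the closure in $L^2(\mathbb E)$ of the functions $Xu$, where $u$ is a stationary function of position that is bounded in $C^1$. Let $\xi_i$ minimize $\mathbb E[\xi\,\mathsf A\xi]$ over $Xx_i+\mathcal P$, and set
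$$\mathcal J_i=\mathsf A\xi_i,\qquad (D_z)_{ij}=\mathbb E[\mathcal J_i\xi_j]=\mathbb E[\mathcal J_i\,Xx_j],\qquad \mathbf e_z(\Phi)=\int_{\mathbb T^d}\nabla\Phi\cdot D_z\nabla\Phi.$$
We have $\mathcal J_i\perp\mathcal P$. Take for $u$ the sum of all translates of $f(\omega)w$, with $f$ bounded and $w\in C_c^1(\widetilde M)$. Unfolding shows that, almost surely, $\int\mathcal J_i\,Xw\,dv=0$ for all such $w$.

For $\Psi\in C_c^\infty((0,1)^d;\mathbb R^d)$ put $f_L=\sum_i\Psi_i(x/L)\xi_i$. Near its support the grain agrees with the infinite medium. Since $\mathsf A$ has finite range, $\mathsf Af_L=\sum_i\Psi_i(x/L)\mathcal J_i+O(1/L)$ in $L^2$. If $w_L\to\Phi$, the ergodic theorem gives
$$\langle\mathsf Af_L,f_L\rangle\to\int\Psi\cdot D_z\Psi,$$
$$\langle LXw_L,\mathsf Af_L\rangle=-\sum_{i,j}\langle w_L,\ \partial_j\Psi_i(x/L)\,\mathcal J_i\,Xx_j\rangle+o(1)\to\int\Psi\cdot D_z\nabla\Phi.$$
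Expand $\langle\mathsf A(LXw_L-f_L),LXw_L-f_L\rangle\ge0$ and let $\Psi\to\nabla\Phi$ in $L^2$. We obtain
$$\liminf L^2\mathbf a(w_L)\ge\mathbf e_z(\Phi). \tag{23}$$

Conversely, for smooth $\Phi$ take
$$w_L=\Phi(x/L)+L^{-1}\sum_i\Psi_i(x/L)u_i.$$
Here $\Psi$ is $\nabla\Phi$ cut off near the faces of the cube, and $Xx_i+Xu_i$ approximates $\xi_i$. Then $w_L\to\Phi$, and $\limsup\|LXw_L-f_L\|$ can be made arbitrarily small. So $\limsup L^2\mathbf a(w_L)$ can be made arbitrarily close to $\mathbf e_z(\Phi)$, with $w_L$ linear in $\Phi$.

We now transfer both bounds to $\mathcal Q$. On $\operatorname{Ran}\Pi$, by (13), $\mathbf b$ is the form of $z\Sigma(z)(z+\Sigma(z))^{-1}$. Thus (15) and (22) give $\mathbf a(q)\le(1+C\sqrt z)\langle\mathcal Qq,q\rangle$. If $q_L\in\operatorname{Ran}\Pi$ and $q_L\to\Phi$, then (23) yields
$$\liminf L^2\langle\mathcal Qq_L,q_L\rangle\ge(1-C\sqrt z)\,\mathbf e_z(\Phi). \tag{24}$$

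In the other direction, take the sequence $w_L$ just constructed and put $q_L=\mathbf 1_{[0,z^2]}(\Sigma(z))\,\Pi w_L$. For fixed $z$ this sequence is bounded and $\|q_L-w_L\|=O(1/L)$, so $q_L\to\Phi$. The spectral theorem gives $\langle\Sigma(z)q_L,q_L\rangle\le(1+z)\,\mathbf b(\Pi w_L)$. By (22),
$$\mathbf b(\Pi w_L)^{1/2}\le\mathbf b(w_L)^{1/2}+\sqrt z\,\|w_L-\Pi w_L\|\le(1+Cz^{1/4})\,\mathbf a(w_L)^{1/2},$$
where we used $\|w-\Pi w\|\le C\|Xw\|$. Hence, up to an arbitrarily small error,
$$\limsup L^2\langle\mathcal Qq_L,q_L\rangle\le(1+Cz^{1/4})\,\mathbf e_z(\Phi). \tag{25}$$

The constants in (24) and (25) do not depend on $z$. Comparing two values $z$ and $z'$ gives $(1-C\sqrt{z'})D_{z'}\le(1+Cz^{1/4})D_z$. Thus $D=\lim_{z\to0}D_z$ exists. It is positive definite by (15), (25) and the bound $\|\nabla\Phi\|\le C\liminf L|q_L|_1$.

Let $z\to0$ along a sequence. Min–max and (25), applied to the first $j+1$ eigenfunctions on $\mathbb T^d$, give $\limsup L^2\sigma_j\le\epsilon_j$. The first $j+1$ eigenfunctions of $\mathcal Q$ are then bounded sequences, with orthonormal subsequential limits. So (24) gives $\liminf L^2\sigma_j\ge\epsilon_j$. By (17), almost surely,
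$$L^2\gamma_j\to\epsilon_j\qquad\text{for every }j.$$

Finally, (5) gives
$$\frac{L^2F_L(\zeta/L^2)}{F_L'(0)}=\zeta\,e^{\Gamma(\zeta/L^2)-\Gamma(0)}\prod_{j=1}^N\Big(1+\frac{\zeta}{L^2\gamma_j}\Big).$$
Let $n=\lfloor d/2\rfloor$. The exponent differs from its Taylor polynomial of degree $n$ by $O(L^{d-2n-2})$, which tends to zero locally uniformly. Insert in each factor the convergence factor used in (2). By (21) the resulting product converges to that in (2). The compensating exponents, the Taylor polynomial and $\log(F_L'(0)/L^2)$ together form $P_L$. This proves (2). For $d\le3$ the nonconstant part of $P_L$ is real and linear, so it drops out of the modulus at $\zeta=is$, as do the convergence factors. This proves (3). ∎

The same argument identifies $D$. Let $f=\Psi(x/L)$, with $\Psi$ a smooth real function on $\mathbb T^d$, and let $\zeta>0$. Apply (24) and (25) to the maximum of $2\langle f,q\rangle-\zeta\|q\|^2-L^2\langle\mathcal Qq,q\rangle$ over $\operatorname{Ran}\Pi$. Using $\Pi R\Pi=E^{-1}$, (15) and $\|f-\Pi f\|\to0$, we find that almost surely
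$$\int_0^\infty e^{-\zeta t}\langle f\circ\varphi_{L^2t},f\rangle\,dt\longrightarrow\big\langle(\zeta-\nabla\cdot D\nabla)^{-1}\Psi,\Psi\big\rangle. \tag{26}$$

Repetitions of orbits play no part in this limit. Since $W_{p,m}\le e^{-a(m-1)T_p}W_{p,1}$, (20) implies
$$\sum_p\sum_{m\ge2}W_{p,m}\,e^{amT_p/4}\le C|M|. \tag{27}$$
The diagonal sum of Ref. [3] leads first to a dilogarithmic function $\widetilde Z$, which is replaced there by $Z$ on the assumption that all orbits are very unstable. By (27), $\log(\widetilde Z/Z)$ is holomorphic and $O(|M|)$ in a fixed disc, so it can be absorbed in $\Gamma$. Theorem 1 therefore holds for $1/\widetilde Z(-z)$ too, without that assumption.

We now turn to the quantum spectrum. For $h\in C_c^\infty(0,\infty)$ let $\hat h(u)=\int h(t)e^{-itu}dt$, and put
$$Y_L(k)=\sum_n\hat h\big(L^2(\sqrt{\lambda_n}-k)\big).$$
This is the fluctuation of the level density of $M_L$ at wavenumber $k$, resolved on the Thouless scale. Call the length spectrum *simple* if two closed geodesics have equal length only when they agree up to orientation.

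**Theorem 4.** *For almost every sample for which the grains $M_L$ have simple length spectrum, and every $h\in C_c^\infty(0,\infty)$,*
$$\lim_{L\to\infty}\ \lim_{k_0\to\infty}\frac1{k_0}\int_{k_0}^{2k_0}|Y_L(k)|^2dk=\int_0^\infty|h(t)|^2\;2t\sum_{j\ge0}e^{-\epsilon_jt}\,dt.$$

*Proof.* Closed geodesics in negative curvature are nondegenerate and have Morse index zero. For fixed $L$, the trace formula of Duistermaat and Guillemin [18] therefore gives
$$Y_L(k)=L^{-2}\sum_{p,m}T_pW_{p,m}^{1/2}\,h(mT_p/L^2)\,e^{ikmT_p}+O_L(k^{-1}).$$
The sum is finite, and each frequency occurs exactly twice. The inner limit thus equals
$$2L^{-4}\sum_{p,m}T_p^2W_{p,m}|h(mT_p/L^2)|^2.$$
By (27) this differs from $2L^{-4}\int u\,|h(u/L^2)|^2d\mathcal N(u)$ by a quantity tending to zero. Apply (4) with a partition of unity in time. Then use $L^2\gamma_j\to\epsilon_j$, with (21) providing domination. ∎

The limit is the Altshuler–Shklovskii structure factor, and the factor 2 reflects time reversal symmetry.

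The length spectrum is almost surely simple for sufficiently rich disorder. For example, let $g_0$ be negatively curved and let $O$ be a bounded open set whose translates cover $\widetilde M$. Take $\omega_n=\sum_l\eta_{n,l}f_lg_0$, with $\eta_{n,l}$ independent and uniform on $[-1,1]$. Choose $f_l\in C_c^\infty(O)$ with dense span in $C_0(O)$, small enough that the series converges in $C^\infty$ and the curvature stays negative. Two closed geodesics that are neither equal nor mutually reversed carry different arc length measures. By the first variation formula, their length difference always has a nonzero derivative in some $\eta_{n,l}$. By Fubini's theorem it vanishes with probability zero, and there are only countably many pairs.

The results distinguish four ranges of time in a large grain. (I) For $t$ up to order $\log L$, the error in (4) can dominate. (II) Beyond a sufficiently large multiple of $\log L$, the smoothed orbit sum is a sum of real decaying exponentials. The oscillations caused by complex resonances, discussed in Ref. [3], have died out. (III) For $t$ of order $L^2$, the sum is the trace of the diffusion semigroup. (IV) For $t\gg L^2$ only $\gamma_0$ survives, and the sum rule of Ref. [5] holds. The Heisenberg time lies beyond all these ranges, because the energy tends to infinity first. We make no claim about the oscillatory part of the quantum correlator.

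In summary, on negatively curved surfaces the slow part of the PF spectrum is governed by a self-adjoint operator comparable to the Laplacian, uniformly in the size of the surface. With stationary ergodic disorder this operator homogenizes, and the dynamical determinant of a single grain converges to the diffusion determinant. It would be interesting to extend the argument to magnetic flows, where the symmetry that makes the resonances real is absent.

**References**

[1] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).

[2] A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).

[3] O. Agam, B. L. Altshuler and A. V. Andreev, Phys. Rev. Lett. **75**, 4389 (1995); cond-mat/9509102.

[4] N. Argaman, Y. Imry and U. Smilansky, Phys. Rev. B **47**, 4440 (1993).

[5] J. H. Hannay and A. M. Ozorio de Almeida, J. Phys. A **17**, 3429 (1984).

[6] A. Katsuda and T. Sunada, Publ. Math. IHÉS **71**, 5 (1990).

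[7] P. Gaspard, Phys. Rev. E **53**, 4379 (1996).

[8] S. Dyatlov, F. Faure and C. Guillarmou, Anal. PDE **8**, 923 (2015).

[9] D. Dolgopyat, Ann. of Math. **147**, 357 (1998); C. Liverani, Ann. of Math. **159**, 1275 (2004).

[10] L. Jin and M. Zworski, with appendices by F. Naud, Ann. Henri Poincaré **18**, 1 (2017).

[11] J. Moy, *Spectral gap for Pollicott–Ruelle resonances on random coverings of Anosov surfaces*, arXiv:2602.03726.

[12] P. Giulietti, C. Liverani and M. Pollicott, Ann. of Math. **178**, 687 (2013); S. Dyatlov and M. Zworski, Ann. Sci. Éc. Norm. Supér. **49**, 543 (2016).

[13] M. Blank, G. Keller and C. Liverani, Nonlinearity **15**, 1905 (2002); F. Faure and J. Sjöstrand, Commun. Math. Phys. **308**, 325 (2011).

[14] R. Zwanzig, J. Chem. Phys. **33**, 1338 (1960); H. Mori, Prog. Theor. Phys. **33**, 423 (1965).

[15] M. Hirsch and C. Pugh, J. Differential Geom. **10**, 225 (1975); S. Hurder and A. Katok, Publ. Math. IHÉS **72**, 5 (1990).

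[16] G. A. Margulis, *On Some Aspects of the Theory of Anosov Systems* (Springer, Berlin, 2004).

[17] S. M. Kozlov, Mat. Sb. **109**, 188 (1979); G. C. Papanicolaou and S. R. S. Varadhan, in *Random Fields*, Colloq. Math. Soc. János Bolyai **27**, 835 (1981).

[18] J. J. Duistermaat and V. W. Guillemin, Invent. Math. **29**, 39 (1975).
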